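# Linearized inference rates at convex power-law Darcy minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear conductivity functional, with score nonzero at the minimum, when the reference Darcy potential is the $p$th power of the gauge of a smooth convex body, $p>2$. For the ball and even $p$, Schubr showed that the linearized risk is parametric exactly above dimension $2p$. We prove that the rate for the ball is a lower bound for every body. It is the linearized minimax rate over $H^s$ balls for all bodies if and only if $(2p-d-3)(s+2)\ge 3(p-2)$. Under a Morse–Smale condition on the body, we compute the linearized minimax exponent from principal curvatures. At the potential $\sum_i x_i^p$, with $p\ge4$ even, the critical dimension is $3p-2$. Ellipsoidal minima can be nonparametric in every dimension, and some have linearized risk of order $(\log N)/\sqrt N$. All lower bounds persist in the nonlinear experiment when $s>d/2+1$.

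## 1 Experiment and results

At a degenerate minimum of the Darcy potential, the shape of the level sets can matter more than the order of vanishing. If the level sets are not spheres, flow lines traced back to the minimum can crowd into cusps. The adjoint solution then has ridges much thinner than their distance from the minimum. We compute the statistical cost of these ridges. This determines how far the radial linearized rates of Schubr [8] extend among convex power-law minima.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex domain containing zero, with $C^\infty$ boundary $\Sigma$. Its gauge $\varrho$ is positively homogeneous of degree one and equals one on $\Sigma$. Fix a real $p>2$ and put

$$f_0=1,\qquad u_0=\frac{\varrho^p-1}{p},\qquad b=\nabla u_0=\varrho^{p-1}\nabla\varrho,\qquad g=\Delta u_0 .$$

The potential is convex. As in the radial case, $|b|\asymp|x|^{p-1}$ and $g\asymp|x|^{p-2}$.

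Fix $s\ge0$, $\eta>0$ and $\psi\in C_c^\infty(\Omega)$ with $\psi(0)\ne0$. The linearized experiment observes

$$Ah=-\Delta_D^{-1}\operatorname{div}(hb)$$

in Gaussian white noise of level $N^{-1/2}$, where $\Delta_D$ is the Dirichlet Laplacian. Let $R_N$ be the minimax mean absolute error for $\int h\psi$ over $\|h\|_{H^s(\Omega)}\le\eta$. Throughout, $N$ is large and constants may depend on $\Omega,p,s,\eta,\psi$. The rate found in [8] for the ball is

$$\mathfrak r_N=\begin{cases}N^{-(2s+d)/(4s+4p)},&d<2p,\\ \sqrt{\log N/N},&d=2p,\\ N^{-1/2},&d>2p.\end{cases}$$

The shape enters through the vector field

$$X(x)=\frac{\varrho\nabla\varrho}{|\nabla\varrho|^2}-x .$$

On $\Sigma$ this is minus the tangential gradient of $|x|^2/2$. Its zeros on $\Sigma$, called *equilibria*, are the points $\theta$ whose normal line passes through the origin. Let $\kappa_i(\theta)\ge0$ be the principal curvatures. The matrix $DX(\theta)$ is symmetric, with eigenvalue zero on $\theta$ and eigenvalues $\mu_i=|\theta|\kappa_i(\theta)-1$ on $\theta^\perp$.

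**Theorem 1.** *(a) For every $\Omega$, $R_N\gtrsim\mathfrak r_N$. If $\max_i|\theta|\kappa_i(\theta)<p/2$ at every equilibrium, then $R_N\asymp\mathfrak r_N$.*

*(b) The relation $R_N\asymp\mathfrak r_N$ holds for every $\Omega$ if and only if*

$$(2p-d-3)(s+2)\ge3(p-2).\tag{1}$$

*(c) If (1) fails, then $R_N\lesssim N^{-(2s+1)/(4s+8)}$ for every $\Omega$, and no faster power of $N$ is valid for all ellipsoids.*

Call $\Omega$ *Morse–Smale* if every $\mu_i$ is nonzero and the stable and unstable manifolds of $X$ on $\Sigma$ meet transversally. There are then finitely many equilibria. Put $m_\theta=\max_i\mu_i^+$ and $\Lambda_\theta=\sum_i\mu_i^+$, and define

$$\ell_0=p-\frac d2,\qquad c_0=s+p,\qquad \ell_\theta=2(1+m_\theta)-\frac{d+\Lambda_\theta}{2},\qquad c_\theta=c_0+(s+2)m_\theta,$$

$$\gamma_0=\frac{\ell_0}{c_0},\qquad \gamma_1=\max_\theta\frac{\ell_\theta}{c_\theta},\qquad \gamma=\max\{0,\gamma_0,\gamma_1\}.$$

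An equilibrium is *extremal* if $\ell_\theta=\gamma c_\theta$. Let $k\in\{0,1,2\}$ count the indices $i\in\{0,1\}$ with $\gamma_i=\gamma$, and write

$$\mathfrak R_N=\begin{cases}N^{-(1-\gamma)/2}(\log N)^{(k-1)/2},&\gamma>0,\\ N^{-1/2}(\log N)^{k/2},&\gamma=0.\end{cases}$$

If there is no extremal equilibrium, then $\mathfrak R_N=\mathfrak r_N$.

**Theorem 2.** *Let $\Omega$ be Morse–Smale. Then $\mathfrak R_N\lesssim R_N\lesssim\mathfrak R_N(\log N)^C$ for some $C$. If the extremal equilibria, if any, are equidistant from the origin, then $R_N\asymp\mathfrak R_N$. In particular, the rate is parametric exactly when $d>2p$ and $d+\Lambda_\theta>4(1+m_\theta)$ at every equilibrium.*

**Corollary 1.** *In the following cases $R_N\asymp\mathfrak R_N$, computed with $\gamma_*$ in place of $\gamma_1$.*

*(a) Let $\varrho=(\sum_i x_i^q)^{1/q}$ with $q\ge4$ even. Then*

$$\gamma_*=\frac{3q-2-d}{2(s+2)(q-1)+2(p-2)} .$$

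*The rate is parametric exactly when $d>\max\{2p,3q-2\}$.*

*(b) Let $\varrho^2=\sum_i\alpha_ix_i^2$ with $0<\alpha_1<\dots<\alpha_d$, and put $T=\sum_i\alpha_i/\alpha_d$. Then*

$$\gamma_*=\frac{4-T}{2(s+2)+2(p-2)\alpha_1/\alpha_d}.$$

*The rate is parametric exactly when $d>2p$ and $T>4$. If $d=2p$ and $T=4$, then $R_N\asymp(\log N)/\sqrt N$.*

For example, in dimension nine the radial quartic has a parametric rate, whereas $u_0=(\sum_ix_i^4-1)/4$ has risk of order $N^{-1/2+1/(12s+32)}$.

The nonlinear experiment observes the zero-boundary solution $u_f$ of $\operatorname{div}(f\nabla u_f)=g$ in the same noise. Its target is $\int f\psi$.

**Theorem 3.** *For $s>d/2+1$ and small fixed $\eta>0$, the nonlinear minimax risk over $\|f-1\|_{H^s}\le\eta$ is at least a positive constant times $R_N$.*

Nickl and Paternain [6] related the failure of efficient Darcy inference to an adjoint transport equation. Liu, Chang and Hu [5] determined the linearized rates at a nondegenerate minimum and raised the degenerate case in their Section 6. Formally setting $p=2$ in Corollary 1(b) recovers their exponent and their effective dimension $T$. Schubr [8] treated the radial even-power minimum, whose linearized rate is contained in Theorem 1(a). We take the annular alternatives from [8]. From [5] we take the idea of prescribing the change of potential and solving for the conductivity, and the transfer to the nonlinear model. The main additional ingredients are a bound on the time spent near several equilibria and a sign identity that prevents cancellation of the ridges. Our references are exactly homogeneous up to a constant, and we claim no nonlinear upper bound.

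## 2 An adjoint smoothed on level sets

Put $\delta=N^{-1/2}=e^{-L}$ and

$$\omega=\sup\Big\{\Big|\int h\psi\Big|:\ \|h\|_{H^s}\le1,\ \|Ah\|_2\le\delta\Big\}.$$

It is classical that $R_N\asymp\omega$; see [2]. A two-point test gives the lower bound. For the upper bound, the Hahn–Banach theorem gives $z\in L^2$ with $\|\psi-A^*z\|_{(H^s)^*}+\delta\|z\|_2\le\omega$, and one pairs the observation with $z$. We will use the weak equation in the form

$$\int h\,b\cdot\nabla\phi=\int Ah\,\Delta\phi,\qquad \phi\in H^2\cap H_0^1(\Omega).\tag{2}$$

The flow $\Phi_t$ of $X$ preserves $\varrho$ and commutes with dilations. With $\nu=\varrho^{2-p}|\nabla\varrho|^{-2}$, the field $\nu b=x+X$ has flow $e^t\Phi_t$. Extend $\psi$ by zero. Then

$$w(x)=-\int_0^\infty(\nu\psi)(e^t\Phi_tx)\,dt$$

is smooth off the origin, vanishes near $\Sigma$ and outside $\Omega$, and satisfies $b\cdot\nabla w=\psi$ and $|w|\lesssim\varrho^{2-p}$.

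Let $r_j=e^{-j}$, $\mathcal A=\{e^{-1}<\varrho<e\}$ and $\mathcal A_j=r_j\mathcal A$. For $y\in\Sigma$,

$$\Psi_j(y):=w(r_jy)=-\int_0^je^{(p-2)(j-t)}G_{j-t}(\Phi_ty)\,dt,\qquad G_\tau(y)=\frac{\psi(e^{-\tau}y)}{|\nabla\varrho(y)|^2}.\tag{3}$$

The functions $G_\tau$, $\tau\ge0$, are bounded in $C^2(\Sigma)$. Write $[h]_{s,D}$ for the top-order Sobolev–Slobodeckij seminorm on $D$, with $[h]_{0,D}=\|h\|_{L^2(D)}$.

**Lemma 1.** *Let $D$ be $\Omega$ or $\mathcal A$. If $\Delta v=-\operatorname{div}(hb)$ in $D$, then*

$$\|h\|_{H^s(D)}\lesssim[h]_{s,D}+\|v\|_{L^2(D)}.$$

*Proof.* We may assume $s>0$. There is a polynomial $P$ of degree less than $s$ with $\|h-P\|_{H^s(D)}\lesssim[h]_{s,D}$ [3]. The equation gives

$$\|\operatorname{div}(Pb)\|_{H^{-2}(D)}\lesssim[h]_{s,D}+\|v\|_{L^2(D)}.$$

By finite dimensionality it suffices to show that $P\mapsto\operatorname{div}(Pb)|_D$ is injective. On each ray, $\operatorname{div}(Pb)$ is $|x|^{p-2}$ times a polynomial in $|x|$. If it vanishes on $D$, it therefore vanishes everywhere. Multiplication by $P$ and integration over $\Omega$ then give $\int gP^2\le0$, because $b$ points outward. Hence $P=0$. □

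Put $J=\lfloor L/c_0\rfloor$. For $1\le j\le J$ define $\lambda_j\ge1$ by $r_j^{s+p}=\delta\lambda_j^{s+2}$, and set

$$K_j=\inf_F\big(\|F\|_{H^2(\Sigma)}+\lambda_j^2\|\Psi_j-F\|_{L^2(\Sigma)}\big).$$

**Lemma 2.** *For every $\Omega$,*

$$\omega^2\lesssim\delta^2\sum_{j=1}^Jr_j^{d-4}\big(r_j^{2-p}+K_j\big)^2.\tag{4}$$

*Proof.* Let $\|h\|_{H^s}\le1$ and $\|v\|_2\le\delta$, where $v=Ah$. The pair $h(r_j\cdot)$, $r_j^{-p}v(r_j\cdot)$ satisfies the equation of Lemma 1. Since $r_j^{s+p}\ge\delta$,

$$\|h(r_j\cdot)\|_{H^s(\mathcal A)}\lesssim r_j^{s-d/2}\beta_j,\qquad \beta_j=[h]_{s,\mathcal A_j}+\delta^{-1}\|v\|_{L^2(\mathcal A_j)}.\tag{5}$$

Bounded overlap gives $\sum_j\beta_j^2\lesssim1$. The case $D=\Omega$ similarly gives

$$\int_{r_J\Omega}|h|\lesssim r_J^{s+d/2}\asymp\delta r_J^{d/2-p}.$$

Take a partition of unity $\chi_j=\chi(\log\varrho+j)$, $j\in\mathbb Z$, with $\chi\in C_c^\infty(-1,1)$. The function $\psi-\sum_{j=0}^Jb\cdot\nabla(\chi_jw)$ is uniformly bounded and supported in $r_J\overline\Omega$. Its pairing with $h$ is thus controlled by the last term in (4). The piece $j=0$ contributes $O(\delta)$ by (2).

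For $1\le j\le J$, parametrize $\mathcal A_j$ by $x=r_je^t\Phi_ty$, with $|t|<1$ and $y\in\Sigma$. Up to dilation these coordinates do not depend on $j$. In them, $w-\Psi_j(y)$ is $O(r_j^{2-p})$ in $C^2$. Split $\Psi_j=\Psi^\flat+\Psi^\sharp$ into spectral parts of $(1-\Delta_\Sigma)^{1/2}$ below and above $\lambda_j$. Then

$$\|\Psi^\flat\|_{H^2}+\lambda_j^2\|\Psi^\sharp\|_2\lesssim K_j .$$

By (2),

$$\Big|\int h\,b\cdot\nabla\big(\chi_j(w-\Psi^\sharp)\big)\Big|\lesssim\delta\beta_jr_j^{d/2-2}\big(r_j^{2-p}+K_j\big).$$

The remaining piece is $b\cdot\nabla(\chi_j\Psi^\sharp)=\nu^{-1}\chi'(t)\Psi^\sharp(y)$. Integrating first in $t$, its pairing with $h$ is $r_j^{d+p-2}\int_\Sigma\Psi^\sharp\widetilde h$, where $\|\widetilde h\|_{H^s(\Sigma)}\lesssim\|h(r_j\cdot)\|_{H^s(\mathcal A)}$. By (5) this is at most a constant times

$$r_j^{s+p+d/2-2}\beta_j\lambda_j^{-s}\|\Psi^\sharp\|_2\lesssim\delta\beta_jr_j^{d/2-2}K_j .$$

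Sum over $j$ with the Cauchy–Schwarz inequality. □

We need one elementary fact about flows. Let $m>0$ be smooth on $\Sigma$ and put $M_t(y)=\exp\int_0^tm(\Phi_{t'}y)\,dt'$. If $\|D\Phi_t\|\lesssim M_t$ on $\Sigma$ for all $t\ge0$, variation of constants gives

$$\|D^2\Phi_t\|\lesssim\int_0^t\frac{M_t}{M_{t'}}M_{t'}^2\,dt'\lesssim M_t^2 .\tag{6}$$

We now prove the upper bounds of Theorem 1. Suppose that $\|\Psi_j\|_{H^\sigma}\lesssim r_j^{2-p}$ for some $\sigma\in[0,2]$. A spectral cutoff gives $K_j\lesssim r_j^{2-p}\lambda_j^{2-\sigma}$, so

$$\omega^2\lesssim\delta^2\sum_{j=1}^J\exp\big(2\gamma_0c_0j+2\gamma'(L-c_0j)\big),\qquad\gamma'=\frac{2-\sigma}{s+2}.\tag{7}$$

Under the curvature condition in (a), choose a constant $0<m<(p-2)/2$ that exceeds every $\mu_i$ on the compact set of equilibria. Since $|x|^2/2$ decreases at rate $|X|^2$, trajectories spend a uniformly bounded time outside any fixed neighborhood of this set. Hence $\|D\Phi_t\|\lesssim e^{mt}$. By (3) and (6) we may take $\sigma=2$, and (7) gives $\omega\lesssim\mathfrak r_N$.

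For general $\Omega$ we may take some $\sigma>1/2$. To see this, use Kozlovski's theorem [4]: the topological entropy of a $C^\infty$ self-map of a compact manifold equals the exponential growth rate of the integrated norm of the derivatives of its iterates, acting on the full exterior algebra. Every invariant probability measure of $\Phi_1|_\Sigma$ is carried by fixed points, so its entropy is zero. Thus $\int_\Sigma\|D\Phi_t\|\le C_\varepsilon e^{\varepsilon t}$ for every $\varepsilon>0$. For $F=G_\tau\circ\Phi_t$ and small $\varepsilon$,

$$\|F\|_{H^{1/2-\varepsilon}}^2\lesssim\|F\|_\infty\|F\|_{W^{1,1}}\lesssim e^{\varepsilon t},\qquad\|F\|_{H^2}\lesssim e^{C_0t},$$

with $C_0$ independent of $\varepsilon$. The first inequality follows in charts from $\|F(\cdot+z)-F\|_2^2\le2|z|\|F\|_\infty\|\nabla F\|_1$. Interpolation with weight $\varepsilon$ gives $\|F\|_{H^\sigma}\lesssim e^{(1+C_0)\varepsilon t}$ for $\sigma=1/2+\varepsilon/2+\varepsilon^2$. Choose $(1+C_0)\varepsilon<p-2$ and integrate in (3).

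Thus (7) always holds with some $\gamma'<3/(2s+4)$. Condition (1) says exactly that $\gamma_0\ge3/(2s+4)$. If it holds, the sum is dominated by its last term and $\omega\lesssim\delta^{1-\gamma_0}=\mathfrak r_N$. Otherwise $\omega\lesssim\delta^{1-3/(2s+4)}$, which is the upper bound in (c).

## 3 Occupation times and the sharp upper bound

Assume that $\Omega$ is Morse–Smale. With $U=|x|^2/2$, nondegeneracy gives $|X|^2\gtrsim\min_\theta|U-U(\theta)|$ on $\Sigma$. Using $U$ as the variable of integration along a trajectory yields

$$\sup_{y\in\Sigma}\int_0^\infty|X(\Phi_ty)|\,dt<\infty.\tag{8}$$

Choose small neighborhoods $V_\theta$ of the equilibria with disjoint closures. By (8), a trajectory spends a bounded time outside their union and passes between different ones a bounded number of times. Each passage lowers $U$ by an amount that stays bounded below as the neighborhoods shrink. We may therefore assume that no trajectory meets two of them with the same value of $|\theta|$. Let $t_\theta(y)$ be the total time that the forward trajectory of $y$ spends in $V_\theta$.

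Near an equilibrium $\theta$ that is not a sink, take coordinates on a small box $\{|x^u|,|x^s|<\varepsilon\}$ in which the linearization is diagonal and the local unstable and stable manifolds are coordinate planes. In the box, $|x^u|$ grows and $|x^s|$ decays exponentially.

We use the inclination lemma [7, Chapter 2] in the following form. Take a graph $x^s=\Gamma(x^u)$ in the box, of slope at most one, over a fixed ball about zero. Its part that has not yet left the box remains a graph $\Gamma_t$ of slope at most one. For large $t$ this graph covers $\{|x^u|<\varepsilon\}$, and $\Gamma_t\to0$ in $C^1$, uniformly in $\Gamma$.

Along these graphs, the Jacobian of $x^u(0)\mapsto x^u(t)$ has logarithmic time derivative

$$\operatorname{tr}\big(\partial_uX^u+\partial_sX^u\,D\Gamma_t\big)=\Lambda_\theta+O(|X|).$$

By (8) the Jacobian is of order $e^{\Lambda_\theta t}$. Applied to constant graphs, this gives the classical volume estimate [1]: for each small fixed $\varepsilon$,

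$$|\mathcal B_\varepsilon(t)|\asymp e^{-\Lambda_\theta t},\qquad \mathcal B_\varepsilon(t)=\{y\in\Sigma:|\Phi_{t'}y-\theta|<\varepsilon\text{ for }0\le t'\le t\}.\tag{9}$$

Transversality makes these costs multiply along a trajectory.

**Lemma 3.** *For all nonnegative numbers $n_\theta$,*

$$\big|\{y\in\Sigma:t_\theta(y)\ge n_\theta\text{ for all }\theta\}\big|\lesssim\exp\Big(-\sum_\theta\Lambda_\theta n_\theta\Big).$$

*Proof.* We prove a local statement. Let $\iota$ be a $C^1$ map from an open set of a Euclidean space into $\Sigma$. Suppose that $\iota(z)$ lies on the stable manifold of $\theta$ and that $\iota$ is transverse to it at $z$. We claim that, in a neighborhood of $z$, the preimage of the displayed set obeys the displayed bound, uniformly for maps $C^1$-close to $\iota$. Applying this to charts and using compactness proves the lemma.

Induct on increasing $|\theta|$. If $\theta$ is a sink, nearby trajectories have bounded occupation times at all other equilibria, and $\Lambda_\theta=0$. The claim follows. This covers the first step of the induction.

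Otherwise, compose $\iota$ with a fixed $\Phi_t$, which changes occupation times by bounded amounts. By transversality and the inclination lemma, we may assume that $\iota(z)$ is in the box and that an affine slice through $z$ is mapped to a graph of slope less than one over a ball about $x^u=0$. The same holds for nearby parallel slices and nearby maps, and the measure on each slice is comparable to $dx^u$. By Fubini's theorem it suffices to treat one such graph.

Discard the point with $x^u=0$. For any other point, let $n$ be the last integer time before $|x^u|$ exceeds $\varepsilon/2$. At time $n$ the point lies on $\Gamma_n$, above a fixed compact annulus $c\varepsilon\le|x^u|\le\varepsilon/2$.

The zero graph over this annulus lies in the unstable manifold of $\theta$. Each of its points lies on the stable manifold of some $\theta'$ with $|\theta'|<|\theta|$, and the intersection is transverse. The induction hypothesis and a finite cover therefore give the bound on $\Gamma_n$ over the annulus, uniformly for large $n$. Shrinking the neighborhoods of $z$ and $\iota$ ensures that only large $n$ occur.

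After time $n$ we have $U\le U(\theta)-c'$ for some $c'>0$, so $t_\theta\le n+C$ by (8). Before time $n$ the other occupation times are bounded. Pulling back with the Jacobian, the measure in question is at most a constant times

$$\sum_{n\ge n_\theta-C}e^{-\Lambda_\theta n}\exp\Big(-\sum_{\theta'\ne\theta}\Lambda_{\theta'}n_{\theta'}\Big).$$

Since $\Lambda_\theta>0$, this proves the claim. □

We turn to the upper bound of Theorem 2. At an extremal equilibrium, $\ell_\theta=\gamma c_\theta\ge\gamma c_0\ge\ell_0$. This means $2m_\theta-\Lambda_\theta/2\ge p-2$, and since $\Lambda_\theta\ge m_\theta$ it implies

$$2m_\theta>p-2.\tag{10}$$

For the rest of this section, increase $m_\theta$ slightly at the other equilibria. Change $\ell_\theta$ and $c_\theta$ accordingly, keeping $\Lambda_\theta$ fixed. We can arrange that $m_\theta>0$ and $2m_\theta\ne p-2$, while still $\ell_\theta<\gamma c_\theta$.

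Choose a smooth $m>0$ equal to $m_\theta$ on $V_\theta$. The symmetric part of $DX$ is at most $m+C|X|$, so (8) gives $\|D\Phi_t\|\lesssim M_t$. Hence (6) holds, and also $|D^i\log M_t|\lesssim M_t^i$ for $i=1,2$.

Define $F$ by inserting in (3) a smooth cutoff of $\log(M_t/\lambda_j)$, equal to one below zero and to zero above one. Derivatives of the retained part through order two cost at most $CM_t^2$, and the discarded part lies where $M_t\ge\lambda_j$. Thus

$$r_j^{2-p}+K_j\lesssim\Big\|\int_0^je^{(p-2)(j-t)}\min(M_t,\lambda_j)^2\,dt\Big\|_{L^2(\Sigma)}.$$

For each $y$, the logarithm of the integrand is within $O(1)$ of a piecewise linear function of $t$ with boundedly many pieces. Its slopes are among the nonzero numbers $2m_\theta-(p-2)$ and $-(p-2)$. The integral is therefore bounded by a constant times the largest value of the integrand at an integer time. Consequently

$$\big(r_j^{2-p}+K_j\big)^2\lesssim\sum_{n_0=0}^je^{2(p-2)n_0}\int_\Sigma\min(M_{j-n_0},\lambda_j)^4 .$$

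Partition $\Sigma$ by the integer parts $n_\theta$ of the times spent in $V_\theta$ before time $j-n_0$. Write $\mathbf n=(n_0,(n_\theta))$, and let $|\mathbf n|$ be the sum of its entries. Then $0\le j-|\mathbf n|\le C$ and $\log M_{j-n_0}=\sum_\theta m_\theta n_\theta+O(1)$. In particular,

$$\log\frac{M_{j-n_0}}{\lambda_j}=\frac{\xi}{s+2}+O(1),\qquad \xi=c\cdot\mathbf n-L,$$

where dot products run over the index $0$ and the equilibria. Lemmas 2 and 3 now give

$$\omega^2\lesssim\delta^2\sum_{\mathbf n}\exp\Big(2\ell\cdot\mathbf n-\frac{4\xi^+}{s+2}\Big)=\delta^{2-2\gamma}\sum_{\mathbf n}\exp\Big(2\gamma\xi-\frac{4\xi^+}{s+2}-2\pi\cdot\mathbf n\Big).\tag{11}$$

Here $\pi_i=\gamma c_i-\ell_i\ge0$, and the sum is over vectors that occur in the partitions. They satisfy $c_0|\mathbf n|\le L$. Under the equidistance hypothesis, at most one extremal $n_\theta$ is nonzero. After a finite choice, there are then $k$ free coordinates with $\pi_i=0$.

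If $\gamma=0$, the last sum in (11) is $O(L^k)$.

If $0<\gamma<2/(s+2)$, its terms are at most $\exp(-\varepsilon|\xi|-2\pi\cdot\mathbf n)$ for some $\varepsilon>0$. Summation over one free coordinate is bounded, so the sum is $O(L^{k-1})$.

If $\gamma\ge2/(s+2)$, then $\gamma=\gamma_0$ and $k=1$, because always $\ell_\theta/c_\theta<2/(s+2)$. In this case

$$\pi_\theta=p-2+\frac{\Lambda_\theta}{2}+\big(\gamma(s+2)-2\big)m_\theta,\qquad \xi\le(s+2)\sum_\theta m_\theta n_\theta .$$

For $\xi>0$ the exponent is at most $-2(p-2)\sum_\theta n_\theta$. For either sign of $\xi$ it is thus at most $-\varepsilon|\xi|-\varepsilon\sum_\theta n_\theta$, and the sum is bounded.

This proves $\omega\lesssim\mathfrak R_N$. Without equidistance, each additional free coordinate costs at most a factor $O(L)$ in (11).

## 4 Lower bounds on annuli and on ridges

The annular alternatives of [8] work for every gauge. For $\zeta\in C_c^\infty(1/2,1)$, put

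$$h_j=r_j^{-p-d/2}\zeta(\varrho/r_j),\qquad V(t)=\int_t^\infty z^{p-1}\zeta(z)\,dz .$$

Since $h_jb$ is a gradient, $Ah_j=r_j^{-d/2}V(\varrho/r_j)$, whose norm does not depend on $j$. Also $\|h_j\|_{H^s}\lesssim e^{c_0j}$. If $\psi(0)\int t^{d-1}\zeta>0$, then $\int h_j\psi\gtrsim e^{\ell_0j}$ for all $j$ beyond some $j_*$.

For $d<2p$ use $\delta h_J$, and for $d>2p$ use $\delta h_{j_*}$. For $d=2p$ require also $\int t^{p-1}\zeta=0$. The means then have disjoint supports, and we use $\delta L^{-1/2}\sum_{j_*\le j\le J/2}h_j$. In each case $\omega\gtrsim\mathfrak r_N$. This completes Theorem 1(a), and also Theorem 2 when no equilibrium is extremal.

For the ridges we prescribe the mean. Convexity controls the resulting conductivity.

**Lemma 4.** *Let $v=\sum_{j\ge2}v_j$ be a finite sum with $v_j\in C_c^\infty(\mathcal A_j)$. There is $h\in C^\infty(\overline\Omega)$, depending linearly on $v$, such that $Ah=v$, $\int h\psi=\int w\Delta v$, and*

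$$\|h\|_{H^s}^2\lesssim\sum_jr_j^{d+4-2p-2s}\big\|(\Delta v_j)(r_j\cdot)\big\|_{H^s(\mathbb R^d)}^2.\tag{12}$$

*Proof.* For $F\in C_c^\infty(\Omega\setminus\{0\})$, solve $b\cdot\nabla h+gh=F$ outward along the flow, with $h=0$ near the origin. The choice $F=-\Delta v$ gives $Ah=v$. Integration by parts gives $\int h\psi=\int h\,b\cdot\nabla w=\int w\Delta v$.

Differentiating the transport equation $i$ times yields

$$b\cdot\nabla D^ih+gD^ih+QD^ih=D^iF+O\Big(\sum_{l<i}\varrho^{p-2-i+l}|D^lh|\Big).$$

Here $Q$ is the sum of the actions of $D^2u_0$ on the tensor slots, so $Q\ge0$. For an integer $n\ge i$, pair the equation with $\varrho^{2-p+2i-2n}D^ih$ and integrate by parts. The weight decreases along $b$, and the boundary term is nonnegative. The left side is therefore at least

$$\frac12\int g\,\varrho^{2-p+2i-2n}|D^ih|^2\gtrsim\|\varrho^{i-n}D^ih\|_2^2 .$$

The Cauchy–Schwarz inequality and induction on $i$ give

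$$\|h\|_{H^n}\lesssim\sum_{i\le n}\|\varrho^{i-n}D^ih\|_2\lesssim\sum_{i\le n}\|\varrho^{2-p+i-n}D^iF\|_2 .$$

Fix a cutoff $\widetilde\chi$ equal to one on $\mathcal A$ and supported in $\{e^{-2}<\varrho<e^2\}$. For $F=\sum_j(\widetilde\chi F_j)(\cdot/r_j)$, the linear map $(F_j)\mapsto h$ satisfies

$$\|h\|_{H^n}^2\lesssim\sum_jr_j^{d+4-2p-2n}\|F_j\|_{H^n(\mathbb R^d)}^2 .$$

Interpolation between consecutive integers proves (12). □

**Lemma 5.** *Let $\theta$ be an extremal equilibrium of a Morse–Smale body, and normalize $\psi(0)=1$. There is $n_*\ge1$ with the following property. For integers $n_0,n\ge n_*$, put*

$$j=n_0+n,\qquad a=e^{-j-m_\theta n},\qquad \mathcal V=e^{-dj-\Lambda_\theta n}.$$

*Then some $v\in C_c^\infty(\mathcal A_j)$ satisfies, with constants independent of $n_0$ and $n$,*

$$\|D^iv\|_2\le C_ia^{-i}\ \ (i\ge0),\qquad\|v\|_\infty\lesssim\mathcal V^{-1/2},\qquad\|v\|_1\lesssim\mathcal V^{1/2},\qquad\int w\Delta v\gtrsim e^{\ell_0n_0+\ell_\theta n}.$$

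*Proof.* Write $m=m_\theta$ and $\widehat x=x/\varrho(x)$. We show that $w$ violates the mean value property, with a fixed sign, throughout a thin set.

*The sign identity.* Put $w_0=-|x|^2\varrho^{-p}/(p-2)$. From $x\cdot X=-|X|^2$ and $|x|^2=|X|^2+\varrho^2|\nabla\varrho|^{-2}$ we obtain

$$(x+X)\cdot\nabla w_0=\nu+\frac{p}{p-2}\,\varrho^{-p}|X|^2 .$$

Both $w$ and $w_0$ vanish at infinity. Integration along the flow therefore gives

$$w(x)=w_0(x)+\int_0^\infty(\varrho^{2-p}E)(e^t\Phi_tx)\,dt,$$

where

$$E=E_0+E_1,\qquad E_0=\frac{p}{p-2}\frac{|X|^2}{\varrho^2}\ge0,\qquad E_1=\frac{1-\psi}{|\nabla\varrho|^2}.$$

The function $E_0$ is homogeneous of degree zero. Moreover, $|E_1|\lesssim\min(1,|x|)$ and $|x|^i|D^iE|\lesssim1$ for $i\le2$. On $\mathcal A$, the rescaled function $W=e^{-(p-2)n_0}w(r_j\cdot)$ is

$$W(x)=e^{(p-2)n}w_0(x)+\varrho(x)^{2-p}\int_0^\infty e^{(p-2)(n-t)}E(e^{t-j}\Phi_tx)\,dt.\tag{13}$$

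*Separation of trajectories.* Put $S=DX(\theta)$. If $\widehat x\in\mathcal B_{\varepsilon_0}(t)$, exponential growth and decay in the local box give $\int_0^t|\Phi_{t'}\widehat x-\theta|\,dt'\le C\varepsilon_0$. Since $S$ is symmetric with largest eigenvalue $m$, Gronwall's inequality gives, for a small fixed $\varepsilon_0$,

$$\big\|e^{-mt}D\Phi_t(x)-e^{t(S-m)}\big\|\le\tfrac18.\tag{14}$$

For such $x\in\mathcal A$, the argument for (6) also gives $\|D^2\Phi_t(x)\|\lesssim e^{2mt}$.

Fix $\varepsilon_1$ small relative to $\varepsilon_0$. For a much smaller $\varepsilon$, to be chosen, let

$$\mathcal H=\{x:|\log\varrho(x)|<1/2,\ \widehat x\in\mathcal B_\varepsilon(n)\}.$$

By (9), $|\mathcal H|\asymp e^{-\Lambda_\theta n}$. Take $x\in\mathcal H$ and $|x'-x|\le\varepsilon_1e^{-mn}$. As long as the directions of all points of this ball stay within $\varepsilon_0$ of $\theta$, (14) gives

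$$|\Phi_tx'-\Phi_tx|\le2e^{mt}|x'-x|.\tag{15}$$

For $t\le n$ this keeps those directions within $C\varepsilon_1<\varepsilon_0$ of $\theta$. By continuity, (14) and (15) hold on the whole ball up to time $n$.

Let $\mathbf e\perp\theta$ be a unit eigenvector of $S$ with eigenvalue $m$. On a fixed fraction of the ball, $|\mathbf e\cdot(x'-x)|\ge\varepsilon_1e^{-mn}/2$. There (14) gives

$$|\mathbf e\cdot\Phi_nx'|\ge\tfrac38\varepsilon_1-C\varepsilon\ge\tfrac14\varepsilon_1 .$$

Near $\theta$ we have $|X(y)|\asymp|y-\theta|$ on $\Sigma$, and $|X|$ changes by a bounded factor in unit time. Hence, on that fraction of the ball,

$$E_0(\Phi_tx')\gtrsim\varepsilon_1^2,\qquad n-1\le t\le n.\tag{16}$$

*The mean value defect.* Take a smooth radial probability density that is positive exactly on the open unit ball. Let $\phi_{\rm out}$ and $\phi_{\rm in}$ be its dilates to radii $\varepsilon_1e^{-mn}$ and $\varepsilon e^{-mn}$. We estimate $W*(\phi_{\rm out}-\phi_{\rm in})$ at $x\in\mathcal H$. Split the integral in (13) at $t=n-\tau$, where $1\le\tau\le n$.

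On the outer ball, the first term of (13) and the early integral have second derivatives bounded by a constant times

$$e^{(p-2)n}+\int_0^{n-\tau}e^{(p-2)(n-t)+2mt}\,dt\lesssim e^{2mn-(2m-p+2)\tau},$$

by (10). The difference of kernels annihilates affine functions. These terms thus contribute $O(e^{-(2m-p+2)\tau})$, uniformly in $\varepsilon$.

The late integral of $E_0$ is nonnegative. By (16), its average against $\phi_{\rm out}$ is at least some $c_*>0$ independent of $\tau,\varepsilon,n_0,n$. On the inner ball, (15) gives $|X(\Phi_tx')|\lesssim\varepsilon$ for $t\le n$, and afterward $|X|$ grows at most exponentially. The average against $\phi_{\rm in}$ is therefore at most

$$C\int_{-\tau}^\infty e^{-(p-2)t}\min\big(1,\varepsilon^2e^{Ct^+}\big)\,dt .$$

For fixed $\tau$ this tends to zero with $\varepsilon$.

The late integral of $E_1$ is bounded in absolute value by

$$C\int_{-\tau}^\infty e^{-(p-2)t}\min(1,e^{t-n_0})\,dt,$$

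which tends to zero as $n_0\to\infty$. Choose first $\tau$ large, then $\varepsilon$ small, and then $n_*\ge\tau$ large. We obtain

$$W*(\phi_{\rm out}-\phi_{\rm in})\ge c_*/2\quad\text{on }\mathcal H.\tag{17}$$

*The perturbation.* The function $\phi_{\rm out}-\phi_{\rm in}$ is radial with integral zero. By Newton's theorem it equals $\Delta\mathcal K$ for a smooth $\mathcal K$ supported in the ball of radius $\varepsilon_1e^{-mn}$. Scaling gives $\|D^i\mathcal K\|_1\le C_ie^{(i-2)mn}$. Put

$$v(x)=r_j^{-d/2}|\mathcal H|^{-1/2}e^{2mn}\,(\mathcal K*\mathbf 1_{\mathcal H})(x/r_j).$$

Young's inequality gives the three norm bounds, since $r_j^d|\mathcal H|\asymp\mathcal V$. By (17),

$$\int w\Delta v\gtrsim e^{(p-2)n_0}r_j^{d/2-2}e^{2mn}|\mathcal H|^{1/2}\asymp e^{\ell_0n_0+\ell_\theta n}.\qquad\square$$

We finish Theorem 2 when an extremal $\theta$ exists. For a finite set $\mathcal P$ of pairs $(n_0,n)$ as in Lemma 5, put

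$$v=\delta|\mathcal P|^{-1/2}\sum_{(n_0,n)\in\mathcal P}v_{n_0,n},$$

and let $h$ be given by Lemma 4. Two summands have disjoint supports if their values of $j$ differ by at least two. Otherwise the $L^1$ and $L^\infty$ bounds show that their inner product is $O(e^{-\Lambda_\theta|n-n'|/2})$. Hence $\|Ah\|_2=\|v\|_2\lesssim\delta$. For a single function $v_{n_0,n}$, the square root of the right side of (12) is at most a constant times

$$r_j^{2-p}a^{-s-2}=e^{c_0n_0+c_\theta n}.$$

Choose $\mathcal P$ as follows.

- If $\gamma>0$ and $k=1$, take one pair, with $n_0=n_*$ and $c_0n_0+c_\theta n=L+O(1)$.
- If $\gamma>0$ and $k=2$, take a number of order $L$ of pairs with $c_0n_0+c_\theta n=L+O(1)$ and distinct values of $j$. They exist because $c_\theta>c_0$.
- If $\gamma=0$, take all pairs with $c_0n_0+c_\theta n\le L/2$, restricted to $n_0=n_*$ when $k=1$. Then $|\mathcal P|\asymp L^k$.

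In the first two cases (12) gives $\|h\|_{H^s}\lesssim1$. In the third, the triangle inequality gives $\|h\|_{H^s}\lesssim\delta^{1/2}L^{k/2}\lesssim1$. In every case $\ell_0n_0+\ell_\theta n=\gamma L+O(1)$ on $\mathcal P$. Therefore

$$\omega\gtrsim\int h\psi\gtrsim\delta^{1-\gamma}|\mathcal P|^{1/2}\asymp\mathfrak R_N .$$

## 5 Power sums and ellipsoids

The trajectories of $X$ on $\Sigma$ are the radial projections of those of $b$. Transversality can therefore be checked on the cones over the stable and unstable manifolds.

For $\varrho^q=\sum_ix_i^q$, the trajectories are those of $\dot x_i=x_i^{q-1}$. Signs are preserved, and the finite quantities $|x_i|^{2-q}$ decrease at a common constant speed. The equilibria are the points whose nonzero coordinates have equal modulus. For support $I$, the numbers $|\theta|\kappa_i$ are $q-1$, with multiplicity $|I|-1$, and zero, with multiplicity $d-|I|$. Thus no $\mu_i$ vanishes.

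The stable cone of this equilibrium consists of the vectors whose coordinates in $I$ have the prescribed signs and a common modulus exceeding all the others. The unstable cone of an equilibrium with support $I'$ is an open orthant of $\mathbb R^{I'}$. If the cones meet, then $I\subset I'$, and their tangent spaces contain $\mathbb R^{I^c}$ and $\mathbb R^{I'}$. The body is therefore Morse–Smale.

For $|I|=1$ we have $m_\theta=0$, so the equilibrium is not extremal by (10). For $|I|\ge2$ we have $m_\theta=q-2$ and $\Lambda_\theta=(|I|-1)(q-2)$. Only $|I|=2$ can be extremal. These equilibria are equidistant from zero, with

$$\ell_\theta=\frac{3q-2-d}{2},\qquad c_\theta=(s+2)(q-1)+p-2 .$$

This proves Corollary 1(a).

For the ellipsoid, the trajectories are those of $\dot x_l=\alpha_lx_l$, and the equilibria are the endpoints of the axes. On the $i$th axis the eigenvalues are $\alpha_l/\alpha_i-1\ne0$, for $l\ne i$. The stable cone is open in the span of the first $i$ axes, and the unstable cone is open in the span of axes $i,\dots,d$. A stable and an unstable cone are thus transverse whenever they meet. On the $i$th axis,

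$$\frac{\ell_\theta}{c_\theta}=\frac{4\alpha_d-\sum_l\max(\alpha_l,\alpha_i)}{2(s+2)\alpha_d+2(p-2)\alpha_i}.$$

The numerator strictly decreases with $i$ and the denominator increases. Only the two endpoints with $i=1$ can be extremal, which proves Corollary 1(b).

Let $\alpha_d\to\infty$ with the other coefficients fixed. Then $\gamma_*\to3/(2s+4)$. If (1) fails, this limit exceeds $\max\{0,\gamma_0\}$. Sufficiently flat ellipsoids then have risk polynomially larger than $\mathfrak r_N$, with exponent tending to $(2s+1)/(4s+8)$. This completes Theorem 1(b) and (c).

## 6 The nonlinear experiment

We follow [5, §4.2]. Let $f=1+h$ with $\|h\|_{H^s}\le\eta$. For $s>d/2+1$ and small $\eta$, these conductivities are uniformly positive and uniformly Lipschitz. For $z\in L^2(\Omega)$, the Dirichlet solution of $\operatorname{div}(f\nabla\phi)=z$ therefore satisfies $\|\phi\|_{H^2}\lesssim\|z\|_2$. The weak equations for $u_f$ and $u_0$, together with (2), give

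$$\int(u_f-u_0)z=-\int f\,\nabla(u_f-u_0)\cdot\nabla\phi=\int h\,b\cdot\nabla\phi=\int Ah\,\Delta\phi .$$

Hence $\|u_f-u_0\|_2\lesssim\|Ah\|_2$.

Take for $h$ a small fixed multiple of a function attaining at least half the supremum that defines $\omega$. The observation laws at $1$ and $1+h$ have bounded Kullback–Leibler divergence, while their targets differ by at least a constant times $\omega$. A two-point test and $\omega\asymp R_N$ prove Theorem 3.
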